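# Networked Binary Classification with Probabilities in Place of Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the networked classification model of Bateni et al. (2026a), each agent in a directed acyclic graph (DAG) runs a logistic regression on its own features and its parents' logits. We ask what happens if it regresses on their *probabilities* instead. An agent can then no longer copy a parent, and the existing analyses do not apply.

We prove that probability passing nevertheless aggregates information, and can do so quadratically faster. If agents see all earlier rounds, the excess loss after $T$ rounds is $O(1/T^2)$, whatever the number of parties or features. For two parties we determine the worst-case excess loss of the best network of depth $D$ and in-degree $k$. It is (i) $\Theta(1/D)$ with logits, however large $k$ is, and (ii) $\Theta(1/\min\{k,D\}^2)$ with probabilities. No other function of the logit improves on the rate $1/D^2$. Thus logits are the better message below in-degree of order $\sqrt D$, and probabilities are better above it.

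## 1 Introduction

A long line of work on social learning asks whether agents who observe only one another's conclusions can match an observer who holds all the evidence. The answer depends on the form those conclusions take. Averaging numerical beliefs can reveal the truth (DeGroot, 1974; Golub and Jackson, 2010), whereas observing discrete actions can lock a population into a mistake (Banerjee, 1992; Bikhchandani et al., 1992).

Kearns, Roth, and Ryu (2026) posed this question for least-squares learners on a DAG, and Bateni et al. (2026a) carried it over to logistic regression. Classification forces a choice that regression does not: an agent has two natural outputs, its logit $z$ and its probability $\sigma(z)$. Bateni et al. choose the logit, on the grounds that combining probabilities linearly does not amount to combining features linearly. Stacked classifiers, on the other hand, are commonly trained on class probabilities (Wolpert, 1992; Ting and Witten, 1999). To our knowledge, the consequences of this choice for aggregation have not been studied.

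### 1.1 Our Contributions

We keep the loss, the benchmark and the boundedness assumptions of Bateni et al. (2026a). Below, $B$ bounds the $\ell_1$ norm of the optimal coefficients times the largest $L^2$ norm of a feature. A *party* is a group of agents with the same features.

**Upper Bounds.** Suppose that $M$ parties act in $T$ rounds, and each agent regresses on the probabilities of all earlier rounds. Then an agent of the last round has excess loss at most $B^2/(2(T-1)^2)$ (Theorem 3.4). On the complete DAG with $D$ agents and feature sets of period $M$, this is $O(M^2/D^2)$. The best previous guarantee that we know for this network is $O(M^2/D)$, with logits (Bateni et al., 2026b). Probabilities also aggregate when feature sets never repeat (Theorem 3.5).

**Lower Bounds.** We give three families of well-specified two-party instances. Each instance is hard for all networks in its class at once.

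- With logits, every agent of depth at most $D$ has excess loss $\Omega(1/D)$ (Theorem 4.3).
- With probabilities and in-degree at most $k$, every agent has excess loss $\Omega(1/k^2)$, *at any depth* (Theorem 4.4).
- With arbitrary functions of the logit as messages, every agent of depth at most $D$ has excess loss $\Omega(1/D^2)$ (Theorem 4.5).

For two parties and $B\le1$, the bounds match (Theorem 4.6):

| Message | Optimal excess loss at depth $D$ and in-degree $k$ |
|---|---|
| logit | $\Theta(B^2/D)$ |
| probability | $\Theta(B^2/\min\{k,D\}^2)$ |

### 1.2 From Logits to Probabilities

The two messages carry the same information. They differ in which column enters the next regression.

A least-squares prediction has two useful properties. A child can copy it, and the difference of two predictions is a difference of two residuals. In logistic regression the logit has only the first property, and the probability has only the second.

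Earlier upper bounds rest on the first property, which makes the loss monotone along every edge. Ours rests on the second. A residual is orthogonal to all of the agent's inputs. When those inputs are probabilities, the disagreement within a round is therefore orthogonal to the disagreement within every earlier round. Bessel's inequality turns this into acceleration.

For the first two lower bounds, we prescribe a finite list of logits and build a distribution on which no agent can leave the list. The optimality conditions are enforced by rare examples on which these logits are large while the label is a fair coin.

### 1.3 Related Work

On paths where every $M$ consecutive agents see all features, Bateni et al. (2026a) prove excess loss $O(M/\sqrt D)$ for logit passing. Bateni et al. (2026b) improve this to $O(M^2/D)$ and show that it is tight on path graphs. They and Pal (2026) also sharpen the lower bound for the cyclic Gaussian instance. These logistic lower bounds are transferred from least squares on a path. Theorem 4.3 covers every DAG and uses the saturation of the sigmoid.

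Bateni et al. (2026c) design least-squares networks that aggregate exactly with two parents per agent, at a depth that grows with the dimension. Our upper bounds are dimension-free. Theorem 4.5 is a rescaled form of the Gaussian chain argument of Kearns et al. (2026, Theorem 5.9), and we include it to show tightness. Kearns et al. also observe that information cascades cannot persist in their model. Theorem 4.4 shows that they can persist under probability passing.

Acceleration through orthogonal residuals goes back to conjugate gradients (Hestenes and Stiefel, 1952). Minimizing over the span of past gradients also attains the optimal rate for smooth convex functions (Drori and Taylor, 2020). Accelerated alternating minimization (Diakonikolas and Orecchia, 2018; Guminov et al., 2021) obtains the rate $1/T^2$ by adding gradient-based momentum. Our agents exchange no gradients and have no step sizes: each runs one ordinary logistic regression. The step from agreement to accuracy is in the spirit of Aumann (1976) and Collina et al. (2026).

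## 2 Preliminaries

### 2.1 Logistic Regression

An instance is a distribution of $(x,y)\in\mathbb R^d\times\{0,1\}$ with finite second moments. Write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. Let $\sigma(z)=1/(1+e^{-z})$. The binary cross-entropy loss of a logit $z$ is
$$L(z)=\mathbb E[\log(1+e^z)-yz].$$

The *fit* on a finite-dimensional space $V\subset L^2$ is the minimizer of $L$ on $V$. As in earlier work, we assume that fits exist. This is automatic if $0<P(y=1\mid x)<1$.

Let $z^*$ be the fit on the span of all features, and let $p^*=\sigma(z^*)$. The *excess loss* is $\mathcal E(z)=L(z)-L(z^*)$. The instance is *$B$-bounded* if we can write
$$z^*=\sum_j\alpha_jx_j\quad\text{with}\quad\|\alpha\|_1\max_j\|x_j\|\le B.$$
It is *well specified* if $P(y=1\mid x)=p^*$. In that case every logit $z(x)$ satisfies
$$\mathcal E(z)=\mathbb E\,\mathrm{KL}(p^*\,\|\,\sigma(z))\ge2\|p^*-\sigma(z)\|^2,\tag{1}$$
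where KL is the Bernoulli divergence and the inequality is Pinsker's.

We use the following facts, which are essentially Lemmas 3.1 and 3.3–3.5 of Bateni et al. (2026a). Appendix A recalls the proof.

**Lemma 2.1.** *Let $z\in V$ and $p=\sigma(z)$.*

- *(a) The logit $z$ is the fit on $V$ if and only if $y-p\perp V$. The fit is unique.*
- *(b) If $z$ is the fit and $z'\in V$, then $L(z')-L(z)\ge2\|p-\sigma(z')\|^2$.*
- *(c) If $z$ is the fit, then $\mathcal E(z)\le\langle y-p,z^*\rangle$.*

### 2.2 Networks and Protocols

Agents are the vertices of a finite DAG, and agent $A_i$ observes the features indexed by $S_i\subseteq[d]$. Its *depth* is the number of agents on a longest path ending at it. Given a message function $\psi$, its logit $z_i$ is the fit on
$$\operatorname{span}\big(\{x_j:j\in S_i\}\cup\{\psi(z_j):A_j\in\mathrm{Pa}(A_i)\}\big).$$
*Logit passing* is the case $\psi(z)=z$, and *probability passing* is the case $\psi=\sigma$. Under probability passing $z_i$ need not be linear in $x$, so its excess loss can be negative.

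As in Bateni et al. (2026a), a network aggregates if some agent has small excess loss. With *$M$ parties*, there are $M$ feature sets covering $[d]$, and each agent observes one of them.

## 3 Upper Bounds

Throughout this section, agents pass probabilities and the instance is $B$-bounded.

**Definition 3.1 (Round Network).** A round network has an agent $(t,l)$ for each round $t\in[T]$ and party $l\in[M]$. Its parents are all agents of earlier rounds, together with any subset of the agents $(t,l')$ with $l'<l$.

Without edges inside rounds, this network has depth $T$ and in-degree $M(T-1)$. With all such edges, it is the complete DAG on $MT$ agents.

Let $z_{t,l}$ and $p_{t,l}$ be the logit and probability of agent $(t,l)$. Fix weights $w_l\ge0$ that sum to one. For $M$-tuples of random variables, put $\langle a,b\rangle_w=\sum_lw_l\langle a_l,b_l\rangle$. Define the mean prediction, the *disagreement* and the mean excess loss of round $t$ by
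$$\bar p_t=\sum_lw_lp_{t,l},\qquad\delta_t=(p_{t,l}-\bar p_t)_{l\in[M]},\qquad e_t=\sum_lw_l\,\mathcal E(z_{t,l}).$$

**Lemma 3.2 (Orthogonality of Disagreements).** *We have $\langle\delta_s,\delta_t\rangle_w=0$ for $s<t$. Moreover, $2\|\delta_t\|_w^2\le e_t-e_{t+1}$ for $t<T$.*

*Proof.* Each entry of $\delta_t$ is a linear combination of residuals from round $t$:
$$p_{t,l}-\bar p_t=\sum_{l'}w_{l'}(y-p_{t,l'})-(y-p_{t,l}).$$
Each entry of $\delta_s$ is a linear combination of messages received by every agent of round $t$. Lemma 2.1(a) gives the first claim.

The inputs of $(t+1,l)$ include all the inputs of $(t,l)$. By Lemma 2.1(b),
$$e_t-e_{t+1}\ge2\sum_lw_l\|p_{t+1,l}-p_{t,l}\|^2\ge2\|\delta_{t+1}-\delta_t\|_w^2\ge2\|\delta_t\|_w^2.$$
The second inequality holds because subtracting the weighted mean cannot increase a weighted sum of squares. The third uses the first claim. ∎

Next we show that a round with large excess loss has a disagreement correlated with one fixed tuple.

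**Lemma 3.3 (Excess Loss via Disagreement).** *Suppose that $z^*=B\sum_lw_l\phi_l$, where $\phi_l$ is a linear function of the features of party $l$. Then $e_t\le B\langle\delta_t,\phi\rangle_w$.*

*Proof.* Averaging Lemma 2.1(c) over the round gives
$$e_t\le\langle y-\bar p_t,z^*\rangle=B\sum_lw_l\langle y-\bar p_t,\phi_l\rangle.$$
Since $y-p_{t,l}\perp\phi_l$, we may replace $y$ by $p_{t,l}$ in the $l$-th term. ∎

**Theorem 3.4 (Accelerated Aggregation).** *In a round network with $T\ge2$ rounds,*
$$\min_l\mathcal E(z_{T,l})\le\frac{B^2}{2(T-1)^2}.$$
*If the instance is well specified, then every agent of round $T$ has excess loss at most $4B^2/(T-1)^2$.*

*Proof.* Assign each feature to one party that observes it. Let $w_l$ be the share of $\|\alpha\|_1$ assigned to party $l$, with arbitrary weights if $\alpha=0$. Then $z^*=B\sum_lw_l\phi_l$ with $\|\phi_l\|\le1$, and so $\|\phi\|_w\le1$.

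We bound $e_T$, and may assume $e_T>0$. By Lemma 3.2, $e_1\ge\dots\ge e_T>0$. By Lemma 3.3, each $\|\delta_t\|_w$ is nonzero and
$$a_t:=\langle\delta_t,\phi\rangle_w/\|\delta_t\|_w>0.$$
The $\delta_t$ are orthogonal, so Bessel's inequality gives $\sum_ta_t^2\le1$. The two lemmas also give
$$\frac1{e_{t+1}}-\frac1{e_t}\ge\frac{e_t-e_{t+1}}{e_t^2}\ge\frac{2\|\delta_t\|_w^2}{B^2a_t^2\|\delta_t\|_w^2}=\frac2{B^2a_t^2}.$$
Summing and applying the Cauchy–Schwarz inequality,
$$\frac1{e_T}\ge\frac2{B^2}\sum_{t=1}^{T-1}\frac1{a_t^2}\ge\frac{2(T-1)^2}{B^2}.$$
This proves the first claim.

For the second, fix a party $l_0$, and let $w'$ be the average of $w$ and the point mass at $l_0$. Since $w'\ge w/2$, we can write $z^*=2B\sum_lw'_l\phi'_l$ with $\|\phi'_l\|\le1$. The argument above gives $\sum_lw'_l\mathcal E(z_{T,l})\le2B^2/(T-1)^2$. Every term is nonnegative by (1), and $w'_{l_0}\ge1/2$. ∎

The proof used the fact that feature sets recur. Aggregation itself needs only the coverage condition of Kearns et al. (2026).

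**Theorem 3.5 (Arbitrary Coverage).** *Consider the complete DAG on $D\ge M$ agents, where every $M$ consecutive agents together observe all features. Then some $M$ consecutive agents all have excess loss at most $B/\sqrt{\lfloor D/M\rfloor}$.*

*Proof.* Take the first $K=\lfloor D/M\rfloor$ disjoint blocks of $M$ consecutive agents. Let $W_b$ be the span of the probabilities in the first $b$ blocks, with $W_0=\{0\}$. Let $Q_b$ be the orthogonal projection onto $W_b\cap W_{b-1}^\perp$. For agents $s,t$ in block $b$, the difference $p_s-p_t$ lies in this space by Lemma 2.1(a), and it has norm at most one.

Fix an agent $t$ in block $b$ and a feature $x_j$. Choose an agent $s$ in the block that observes $x_j$. Then
$$|\langle y-p_t,x_j\rangle|=|\langle p_s-p_t,x_j\rangle|\le\|Q_bx_j\|.$$
By Lemma 2.1(c), every agent of block $b$ has excess loss at most $\sum_j|\alpha_j|\,\|Q_bx_j\|$. Since $\sum_b\|Q_bx_j\|^2\le\|x_j\|^2$, the average of this bound over $b$ is at most $B/\sqrt K$. ∎

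## 4 Lower Bound Analysis

Fix $0<B\le1$. All instances in this section have two parties and are well specified and $B$-bounded. We write $t\equiv l$ for congruence modulo 2.

We give each agent a *level*. Let $j$ be the largest level among its parents, with $j=1$ if it has none. For an agent of party $l\in\{1,2\}$, the level is the number $t\in\{j,j+1\}$ with $t\equiv l$. By induction, an agent of depth at most $D$ has level at most $D+1$.

### 4.1 Problem Construction

Let $\tau(z)=2\sigma(z)-1=\tanh(z/2)$. Its inverse $\tau^{-1}(v)=\log\frac{1+v}{1-v}$ has derivative at most 3 on $[0,0.55]$.

A *template* consists of a finite set $\Omega$ with a measure $\nu$, two subspaces $F_1,F_2\subseteq\mathbb R^\Omega$, and a function $z^*=f_1+f_2$ with $f_l\in F_l$. We require
$$\nu(\Omega)\le9,\qquad\|f_1\|_\nu+\|f_2\|_\nu\le3.$$
The *residual* of $z\in\mathbb R^\Omega$ is $\tau(z^*)-\tau(z)$.

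**Lemma 4.1 (From Templates to Instances).** *Every template gives a well-specified $B$-bounded instance, and a linear identification of functions on $\Omega$ with random variables, such that the following hold.*

- *(a) Suppose that the parents of an agent of party $l$ have logits $z_j\in\mathbb R^\Omega$. Put $V=F_l+\operatorname{span}\{z_j\}$ under logit passing, and $V=F_l+\operatorname{span}\{\tau(z_j)\}$ under probability passing. If $z\in V$ and its residual is $\nu$-orthogonal to $V$, then the agent outputs $z$.*
- *(b) For every $z\in\mathbb R^\Omega$, $\ \mathcal E(z)=\frac{B^2}9\sum_\omega\nu(\omega)\,\mathrm{KL}\big(\sigma(z^*(\omega))\,\|\,\sigma(z(\omega))\big)$.*

*Proof.* Let $\kappa=B^2/9$. Draw $(\omega,\epsilon)\in\Omega\times\{\pm1\}$ with probability $\kappa\nu(\omega)/2$, and draw a null point with the remaining probability. Identify $f\in\mathbb R^\Omega$ with the variable that equals $\epsilon f(\omega)$, and equals 0 at the null point. This identification commutes with applying $\tau$, because $\tau$ is odd. Draw $y\sim\mathrm{Bernoulli}(\sigma(z^*))$.

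Party $l$ observes the constant 1 and a unit-norm basis of $F_l$, chosen so that $f_l$ is a multiple of one basis element. Then $\|\alpha\|_1=\sqrt\kappa(\|f_1\|_\nu+\|f_2\|_\nu)\le B$.

The agent's inputs span $\operatorname{span}\{1\}+V$. If $z$ has residual $r$, then
$$\langle y-\sigma(z),1\rangle=0,\qquad\langle y-\sigma(z),f\rangle=\tfrac\kappa2\langle r,f\rangle_\nu.$$
So (a) follows from Lemma 2.1(a). Part (b) follows from (1), since negating both logits preserves KL. ∎

The next step lets us prescribe the inner products between residuals and logits. Let $I$ be a finite set with $|I|\ge2$. Call $G\in\mathbb R^{I\times I}$ *dominant* if $G_{ss}>|G_{ts}|$ for all $t\ne s$. This is an open condition, so a dominant $G$ is the center of a closed ball $\mathcal Y$ of dominant matrices.

For $Y\in\mathcal Y$ and $\mu>0$, create *rare points* $\omega_s$, $s\in I$, each of mass $\mu$. On them set
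$$z^*(\omega_s)=0,\qquad z_s(\omega_s)=Y_{ss}/\mu,\qquad z_t(\omega_s)=\tau^{-1}(Y_{ts}/Y_{ss})\quad(t\ne s).$$
Write $r_t$ for the residual of $z_t$. The rare points contribute $-\Phi_\mu(Y)_{ts}$ to $\langle r_t,z_s\rangle_\nu$, where
$$\Phi_\mu(Y)_{ts}=\mu\sum_{i\in I}\tau(z_t(\omega_i))\,z_s(\omega_i).$$

**Lemma 4.2 (Rare Points).** *Let $\Psi_\mu:\mathcal Y\to\mathbb R^{I\times I}$ be continuous maps that tend uniformly to 0 as $\mu\to0$. For all small $\mu$, some $Y\in\mathcal Y$ satisfies $\Phi_\mu(Y)-\Psi_\mu(Y)=G$. In any template containing the corresponding rare points, $\mathcal E(z_s)\ge B^2G_{ss}/27$ for all $s\in I$.*

*Proof.* In $\Phi_\mu(Y)_{ts}$, the term $i=s$ equals $Y_{ts}$ if $t\ne s$, and equals $Y_{ss}\tau(Y_{ss}/\mu)$ if $t=s$. The other terms are $O(\mu)$, uniformly on the compact set $\mathcal Y$. Hence $\Phi_\mu(Y)\to Y$ uniformly.

For small $\mu$, the continuous map
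$$Y\mapsto G+Y-\Phi_\mu(Y)+\Psi_\mu(Y)$$
therefore sends $\mathcal Y$ into itself. Brouwer's theorem gives a fixed point, which solves the equation. These fixed points tend to $G$ as $\mu\to0$.

Finally, $\mathrm{KL}(\frac12\|\sigma(z))=\log\cosh(z/2)\ge|z|/2-\log2$. So $\omega_s$ contributes at least $Y_{ss}/2-\mu\log2$ to the sum in Lemma 4.1(b) for $z_s$. This is at least $G_{ss}/3$ for small $\mu$. ∎

### 4.2 Logits on Arbitrary Networks

We first build an instance on which an agent gains nothing from any parent except the most advanced one.

**Theorem 4.3 (Logits Cannot Accelerate).** *For every $D\ge1$ there is an instance on which, in every logit-passing network, every agent of level at most $D+1$ has excess loss at least*
$$\frac{B^2}{5400(D+1)}.$$
*In particular, this holds for every agent of depth at most $D$.*

*Proof.* Let $N=D+1$ and $I=[N]$. Set
$$\theta=\log3=\tau^{-1}(\tfrac12),\qquad h=\frac1{200N^2},\qquad U=2Nh=\frac1{100N},\qquad u_t=(2N-t)h.$$
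Thus $U/2\le u_t\le U$ for $t\in I$.

**Core.** Take two points $a,b$ of mass 1, with $z^*(a)=\theta$ and $z^*(b)=0$. Let $\theta_t=\tau^{-1}(\frac12-u_t)$ and $\beta_t=\tau^{-1}(u_t)$, and set
$$z_t(a)=\theta_t,\qquad z_t(b)=(-1)^t\beta_t.$$
Then $r_t(a)=u_t$ and $r_t(b)=-(-1)^tu_t$. The core contributes $u_tc_{ts}$ to $\langle r_t,z_s\rangle_\nu$, where $c_{ts}=\theta_s-(-1)^{t+s}\beta_s$. Since $0\le\theta-\theta_s\le3U$ and $0\le\beta_s\le3U$,
$$|c_{ts}-\theta|\le6U,\qquad1\le c_{ss}\le c_{ts}\le c_{ss}+6U.$$

**Rare points.** Define $G_{ts}=u_tc_{ts}-\theta u_t\mathbf 1[s>t]$. Then $G_{ss}\ge U/2$. For $t<s$ we have $|G_{ts}|\le6U^2<U/2$. For $t>s$,
$$0<G_{ts}\le(u_s-h)c_{ss}+6U^2\le G_{ss}-h+6U^2<G_{ss}.$$
So $G$ is dominant. Add the rare points of Lemma 4.2, with $\Psi_\mu=0$ and $\mu$ small. This gives
$$\langle r_t,z_s\rangle_\nu=\theta u_t\,\mathbf 1[s>t].\tag{2}$$

**Features.** Let $f_l=\frac\theta2(\mathbf 1_a+(-1)^l\mathbf 1_b)$. Then $f_1+f_2=z^*$ and $\|f_1\|_\nu+\|f_2\|_\nu=\sqrt2\,\theta<3$. Put
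$$F_l=\operatorname{span}\big(\{f_l,z_1\}\cup\{z_s-z_{s-1}:2\le s\le N,\ s\equiv l\}\big).$$

We claim that $r_t\perp F_l$ whenever $t\equiv l$. First, $\langle r_t,f_l\rangle_\nu=\frac\theta2(u_t-u_t)=0$. Next, (2) gives $r_t\perp z_1$. It also gives $r_t\perp z_s-z_{s-1}$ unless $s=t+1$, and that index has the wrong parity.

**The agents.** We show by induction that an agent of level $t\le N$ outputs $z_t$. Let $l$ be its party, and let $j$ be as in the definition of level. Its space $V$ contains $z_j$. If $t=j+1$, it also contains $z_t-z_j\in F_l$. So $z_t\in V$.

The residual $r_t$ is orthogonal to $F_l$. By (2), it is orthogonal to every parent's logit, since the parents have levels at most $t$. Lemma 4.1(a) completes the induction. Lemma 4.2 then gives $\mathcal E(z_t)\ge B^2U/54=B^2/(5400N)$. ∎

### 4.3 Probabilities with Bounded In-Degree

The next instance behaves in the opposite way. Party 2 ignores every message, and party 1 can form its $t$-th predictor only after seeing all $t-1$ earlier ones.

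**Theorem 4.4 (Probabilities Need Many Parents).** *For every $k\ge1$ there is an instance on which every agent of every probability-passing network of in-degree at most $k$ has excess loss at least*
$$\frac{10^{-6}B^2}{(k+2)^2}.$$

*Proof.* Let $n=k+2$ and $I=\{0,\dots,n-1\}$. We construct logits $z_t$ for $t\in I$, and the optimum $z_n=z^*$. Write
$$m_t=\tau(z_t),\qquad\xi_t=m_t-m_0,\qquad\text{so that}\qquad r_t=\xi_n-\xi_t.$$
We first arrange two properties:

- **(P1)** The functions $m_0,\xi_1,\dots,\xi_n$ are pairwise $\nu$-orthogonal.
- **(P2)** $\langle r_t,z_s\rangle_\nu=0$ for $0\le s\le t<n$.

**Core.** Take points $a_j,b_j$ for $j\in[n]$, each of mass $1/n$. Denote the inner product over these points by $\langle\cdot,\cdot\rangle_c$. Let $h=1/(1000n^2)$, and set
$$h_0=0,\qquad h_t=(n+t)h\quad(1\le t<n),\qquad h_n=3nh.$$
Define the logits on the core through
$$m_0(a_j)=\tfrac12,\qquad m_0(b_j)=\tfrac14,\qquad\xi_t=h_t(\mathbf 1_{a_t}-2\cdot\mathbf 1_{b_t})\quad(t\ge1).$$
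Then (P1) holds on the core, and $\|\xi_t\|_c^2=5h_t^2/n$.

Let $\rho=\tau^{-1}(\frac12)-2\tau^{-1}(\frac14)=\log\frac{27}{25}\in(0.07,0.08)$. For $s\ge1$, the logit $z_s$ differs from $z_0$ only at $a_s$ and $b_s$. Hence, for $0\le s,t\le n$,
$$\langle\xi_t,z_s\rangle_c=\frac{\rho h_t}n+\eta_t\mathbf 1[s=t],\qquad\eta_t:=\langle\xi_t,z_t-z_0\rangle_c\in\Big[0,\frac{15h_t^2}n\Big].\tag{3}$$
For $t<n$ we have $h_t\le2nh$, so $\eta_t\le60nh^2=0.06h/n<\rho h/n$.

For $s,t\in I$, let $G_{ts}=0$ if $s>t$. If $s\le t$, let
$$G_{ts}=\langle r_t,z_s\rangle_c=\frac{\rho(h_n-h_t)}n-\eta_t\mathbf 1[s=t].$$
Since $h_n-h_s\ge(n+1)h$, we have $G_{ss}\ge\rho h$. For $t>s$ we have $h_t\ge h_s+h$, so $0<G_{ts}<G_{ss}$. Thus $G$ is dominant.

**Rare points and corrections.** Add the rare points for $Y\in\mathcal Y$ and $\mu>0$. They disturb (P1), which we repair as follows. Write $(v_0,\dots,v_n)=(m_0,\xi_1,\dots,\xi_n)$. For $i<j$, let $E_{ij}$ be the contribution of the rare points to $\langle v_i,v_j\rangle_\nu$. It is continuous in $Y$, and $|E_{ij}|\le4n\mu$.

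For each $i<j$ and each sign, add a point of mass $16\max(\mp E_{ij},0)$ on which $v_i=\frac14$, $v_j=\pm\frac14$, and all other coordinates of $v$ vanish. These two points cancel $E_{ij}$ and affect no other pair. So (P1) holds for every $Y$ and $\mu$.

On the correction points $|m_t|\le\frac12$, so the logits $z_t=\tau^{-1}(m_t)$ are well defined and bounded by $\log3$ in absolute value. Their contribution $\Psi_\mu(Y)_{ts}$ to $\langle r_t,z_s\rangle_\nu$ is therefore continuous in $Y$ and uniformly $O(\mu)$. Choose $Y$ by Lemma 4.2. For $s\le t<n$,
$$\langle r_t,z_s\rangle_\nu=G_{ts}-\Phi_\mu(Y)_{ts}+\Psi_\mu(Y)_{ts}=0,$$
which is (P2).

**Features.** By (P1), for $s,t\in I$,
$$\langle r_t,m_s\rangle_\nu=\langle\xi_n-\xi_t,\,m_0+\xi_s\rangle_\nu=-\|\xi_t\|_\nu^2\,\mathbf 1[s=t].\tag{4}$$
In particular, since $\xi_0=0$, the residual $r_0$ is orthogonal to every $m_s$ with $s\in I$. For $1\le t<n$, define
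$$g_t=z_t+\sum_{1\le s<t}\frac{\langle r_s,z_t\rangle_\nu}{\|\xi_s\|_\nu^2}\,m_s.$$
Then $r_i\perp g_t$ for all $1\le i<n$. For $i<t$, the term $s=i$ cancels $\langle r_i,z_t\rangle_\nu$ by (4). For $i\ge t$, every term vanishes by (P2) and (4).

Let $\gamma=\langle\xi_n,z^*\rangle_\nu$, and set
$$f_1=\gamma\sum_{t=1}^n\frac{\xi_t}{\|\xi_t\|_\nu^2},\qquad f_2=z^*-f_1.$$
By (P1), $\langle\xi_t,f_1\rangle_\nu=\gamma$ for all $t\in[n]$. Hence $r_t\perp f_1$ for $1\le t<n$, and $r_0\perp f_2$. Define
$$F_1=\operatorname{span}\{f_1,g_1,\dots,g_{n-1}\},\qquad F_2=\operatorname{span}\{f_2,z_0\}.$$
Together with (P2), this shows that $r_t\perp F_1$ for $1\le t<n$, and that $r_0\perp F_2$.

It remains to check the norms. Outside the core, $z^*$ is bounded and the total mass is $O(\mu)$. By (3), $\gamma\to3\rho h+\eta_n$ as $\mu\to0$. This limit lies in $(0,h)$, because $\eta_n\le135nh^2\le0.05h$. So for small $\mu$ we have $|\gamma|\le h$, $\nu(\Omega)\le3$ and $\|z^*\|_\nu\le3/2$. Since $\|\xi_t\|_\nu^2\ge5nh^2$ for $t\ge1$,
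$$\|f_1\|_\nu^2=\gamma^2\sum_{t=1}^n\|\xi_t\|_\nu^{-2}\le\frac15.$$
Thus $\|f_1\|_\nu+\|f_2\|_\nu\le2/\sqrt5+3/2<3$, and we have a template.

**The agents.** We show by induction that every agent outputs one of $z_0,\dots,z_{n-1}$.

An agent of party 2 outputs $z_0$. Indeed $z_0\in F_2$, and $r_0$ is orthogonal to $F_2$ and to every $m_s$ with $s\in I$.

An agent of party 1 has at most $k=n-2$ parents. So there is a least $t\in\{1,\dots,n-1\}$ such that no parent outputs $z_t$. The agent's space $V$ contains $g_t$ and $m_1,\dots,m_{t-1}$, and hence contains $z_t$. The residual $r_t$ is orthogonal to $F_1$. By (4), it is orthogonal to $m_s$ for all $s\in I\setminus\{t\}$, which covers every parent. So the agent outputs $z_t$.

Finally, Lemma 4.2 gives $\mathcal E(z_t)\ge B^2\rho h/27\ge10^{-6}B^2/n^2$ for all $t\in I$. ∎

For $k=1$, this shows that the path theorem of Bateni et al. (2026a) fails under probability passing. On paths, their choice of logits is the right one.

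### 4.4 Arbitrary Messages

**Theorem 4.5 (Optimality of the Quadratic Rate).** *For every $D\ge1$ there is an instance with the following property. In every network, and for every message function $\psi$ that gives square-integrable messages, each agent of level at most $D+1$ has excess loss at least $B^2/(57(D+2)^2)$.*

*Proof.* Let $n=D+2$ and $\lambda=B/(2\sqrt n)$. Take independent standard Gaussians $Z_1,\dots,Z_n$, and set
$$x_i=Z_i-Z_{i+1}\quad(i<n),\qquad x_n=Z_n,\qquad P(y=1\mid x)=\sigma(\lambda Z_1).$$
Then $z^*=f_1+f_2$ with $f_l=\lambda\sum_{i\equiv l}x_i$. We have $\|f_1\|^2+\|f_2\|^2\le2n\lambda^2$, so $\|f_1\|+\|f_2\|\le B$. Give party $l$ a unit-norm basis of $\operatorname{span}\{x_i:i\equiv l\}$ that contains $f_l/\|f_l\|$. The instance is then $B$-bounded.

We claim that the logit of an agent of level $t\le n-1$ is a function of $x_1,\dots,x_t$. By induction, its input space is spanned by functions of $x_1,\dots,x_t$ together with $x_{t+2},x_{t+4},\dots$. The latter variables are centered and independent of $(x_1,\dots,x_t,y)$. They are therefore orthogonal to the residual of the fit on the former. By Lemma 2.1(a), that fit is the agent's logit.

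The mean $\bar Z=\frac1n\sum_iZ_i$ is independent of $x_1,\dots,x_{n-1}$, and hence of the agent's probability $p$. Gaussian integration by parts and the bound $\sigma'(z)\ge\frac14-\frac{z^2}{16}$ give
$$\langle p^*-p,\bar Z\rangle=\frac\lambda n\,\mathbb E\,\sigma'(\lambda Z_1)\ge\frac{3\lambda}{16n}.$$
Since $\|\bar Z\|^2=1/n$, the Cauchy–Schwarz inequality and (1) give excess loss at least $9\lambda^2/(128n)=9B^2/(512n^2)$. ∎

### 4.5 The Trade-off Between Depth and In-Degree

For each protocol, define
$$R(k,D)=\inf_{\text{networks}}\ \sup_{\text{instances}}\ \min_i\mathcal E(z_i).$$
The infimum is over two-party networks of in-degree at most $k$ and depth at most $D$. The supremum is over $B$-bounded two-party instances of any dimension.

**Theorem 4.6 (Logits Versus Probabilities).** *For all $k,D\ge2$ and $0<B\le1$, with universal constants,*
$$R_{\mathrm{logit}}(k,D)=\Theta\Big(\frac{B^2}D\Big),\qquad R_{\mathrm{prob}}(k,D)=\Theta\Big(\frac{B^2}{\min\{k,D\}^2}\Big).$$
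*The same rates hold if the network may depend on the instance.*

*Proof.* For logits, the lower bound is Theorem 4.3. The alternating path attains $B^2/(2(D-1))$. This is the case $M=2$ of the rate of Bateni et al. (2026b), and Appendix A gives the short proof.

For probabilities, the lower bound combines Theorems 4.4 and 4.5. For the upper bound, apply Theorem 3.4 with no edges inside rounds and $T=\min\{D,\lfloor k/2\rfloor+1\}$. The in-degree is $2(T-1)\le k$, and $T-1\ge\min\{k,D\}/3$.

None of the hard instances depends on the network, which gives the last claim. ∎

The separation also appears on one fixed graph with any $M\ge2$ parties. Take the complete DAG on $D=MT$ agents in cyclic party order, with $T\ge2$. In the hard instances, give one party the first feature set and all other parties the second. Levels then rise by at most two per round. By Theorems 3.4, 4.3 and 4.5, the worst-case excess loss on this graph is $\Theta(B^2M^2/D^2)$ with probabilities and $\Omega(B^2M/D)$ with logits.

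All of these are worst-case population statements under second-moment assumptions. The instance of Theorem 4.3 makes agents output large logits on rare examples. We leave open whether the separation persists when all agents' logits are uniformly bounded.

## Impact Statement

This work is theoretical. It concerns how learners should share predictions, and we foresee no direct societal risk from it.

## A Omitted Proofs

**Proof of Lemma 2.1.** The loss is strictly convex on $L^2$, and its derivative at $z$ in the direction $f$ is $\langle p-y,f\rangle$. This gives (a). For any $z'\in L^2$, expanding the definitions gives
$$L(z')-L(z)=\mathbb E\,\mathrm{KL}(p\,\|\,\sigma(z'))+\langle p-y,z'-z\rangle.$$
If $z'\in V$, the last term vanishes, and Pinsker's inequality gives (b). For (c), take $z'=z^*$, drop the nonnegative KL term, and use $\langle p-y,z\rangle=0$. ∎

**Logit passing on the alternating path.** Write $z^*=f_1+f_2$, where $f_l$ is linear in the features of party $l$ and $\|f_l\|\le B$. Let $\varepsilon_t$ be the excess loss of the $t$-th agent, and let $f$ be the part of $z^*$ held by agent $t+1$. By Lemma 2.1,
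$$\varepsilon_t\le\langle y-p_t,f\rangle=\langle p_{t+1}-p_t,f\rangle\le B\sqrt{(\varepsilon_t-\varepsilon_{t+1})/2}.$$
If $\varepsilon_D>0$, this gives $1/\varepsilon_{t+1}-1/\varepsilon_t\ge2/B^2$ for all $t<D$. Summing yields $\varepsilon_D\le B^2/(2(D-1))$. ∎
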